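\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\etal}{\textit{et al.}~}

\begin{document}

\title{Bounding Attitude and Scale Drift in Aided, Active Visual SLAM\\ at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a robot with a short-range camera can leave its starting point without losing its attitude and scale.
The robot chooses its route through an unknown layer of static, recognisable landmarks with well-conditioned local geometry.
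All measurements carry independent zero-mean Gaussian noise of fixed variance.
Suppose that the robot senses the direction of gravity, and also either its linear velocity or a compass direction.
We construct a strategy that, with probability $1-\delta$, keeps the attitude and scale errors below $\delta$ for all time and reaches every distance $L$ in time $L(\log L)^{O(1)}$.
Thus heading drift can be bounded with no compass, and scale drift with no metric sensor.
The result holds for the non-linear system at every noise level, and is optimal up to the power of the logarithm.
With gravity alone, linear velocity alone, or neither, the optimal worst-case time has order $L^2$.
\end{abstract}

\section{Introduction}

A robot performing Simultaneous Localisation and Mapping (SLAM) relates each new part of its map to the parts it has already seen, and so its errors accumulate as it travels \cite{cadena}.
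For a monocular camera, both the attitude and the scale of the map drift \cite{strasdat}.
A compass removes heading drift, and a metric sensor removes scale drift.
Without them, a robot can still reach distance $L$ with small error by averaging about $L$ measurements at each step, but this takes time of order $L^2$.
Closing loops also reduces drift, and the question is how much of this quadratic cost it can save.

The non-linear observer community has developed a geometric account of SLAM.
Barrau and Bonnabel \cite{barrau} and Mahony and Hamel \cite{mahony} identified a Lie group structure for the problem.
Van Goor \etal \cite{vangoor19} introduced the group $\SOT(3)$ of scaled rotations as a symmetry of visual measurements.
Their model combines a velocity input, point-type landmarks, and bearing-type landmarks such as gravity and the magnetic field.
Their observer, like its successor \cite{vangoor21}, converges for a fixed set of landmarks under persistent excitation and exact measurements.
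This leaves open what the velocity input and the bearing-type landmarks are worth to a noisy robot that keeps leaving its point-type landmarks behind.

Error growth has been studied in several related models.
Mourikis and Roumeliotis \cite{mourikis} bounded the covariance of SLAM without an absolute orientation sensor.
Knuth and Barooah \cite{knuth} analysed the bias and variance of dead reckoning.
Abbe \etal \cite{abbe} proved that noisy relative headings alone cannot carry a heading over long distances, even when they are measured on a whole planar grid.
Relative positions do carry orientation in Mermin's planar harmonic crystal \cite{mermin}, but surveying a region of diameter $L$ again takes time of order $L^2$.
Chains of triangles and their linearised error analysis are classical in geodesy \cite{agarwal,meissl}.
A linearised analysis does not settle the present question.
At a fixed noise level a long dead-reckoned path does not stay straight, the robot may fail to close its loops, and small non-linear biases add up.

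In this paper we determine the optimal time, up to logarithmic factors, in the model of Section \ref{sec:problem}.
The landmarks are static and labelled, they cover a horizontal plane at unknown heights, and the local two-view geometry is uniformly well-conditioned.
The robot chooses its route and may hold still.
The noise is independent, zero-mean and Gaussian, and computation is not counted.
For a small fixed tolerance, the worst-case time needed to reach distance $L$, with attitude and scale accurate throughout, is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Sensors besides the camera and a gyroscope & Optimal time \\
\hline
none, or gravity, or linear velocity & $\Theta(L^2)$ \\
gravity, together with linear velocity or a compass & $L(\log L)^{\Theta(1)}$ \\
\hline
\end{tabular}
\end{center}
The main result is the upper bound in the second row (Theorem \ref{th:main}), which a single strategy attains for all $L$ at once.
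To our knowledge, it is the first subquadratic bound of this kind at a fixed noise level that needs no compass, and the first that needs no metric sensor.

Once gravity is known, the part of $\SOT(3)$ that can drift is the product of heading and scale.
We show that measuring either factor is enough to control the other.
The robot travels along a strip of triangles whose sides are themselves strips of triangles, to a depth of $O(\log\log L)$.
It closes loops by making paths cross, and it removes the bias exactly at each level.
The recursion is inspired by von Neumann's reliable computation \cite{neumann} and by hierarchical structures in mechanics \cite{lakes}.
The planar duality between length and direction constraints is known from rigidity theory \cite{whiteley}, and the randomised removal of bias comes from Monte Carlo simulation \cite{blanchet,mcleish}.

The paper is organised as follows.
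Section \ref{sec:prelim} gives the notation and the statistical tools, and Section \ref{sec:problem} defines the model.
Section \ref{sec:symmetry} identifies the quantities that can be measured without drift and shows how a strip of triangles combines them.
Section \ref{sec:observer} constructs the observer and its route, and Section \ref{sec:optimality} proves the remaining bounds in the table.
The contribution is theoretical, and the constants obtained are far too large for direct implementation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We identify $\R^3$ with $\Cx\times\R$, so that a point $p=(z,h)$ has horizontal position $z$ and height $h$.
The imaginary unit is $\im$, and $\Cx^*$ is the multiplicative group of non-zero complex numbers.
A pose in $\SE(3)$ is written $(R,x)$, and $\angle(R)$ is the angle of a rotation $R$.
Only the identity component of $\SOT(3)$ is needed, and it is identified with the matrices $\beta R$, where $\beta>0$ and $R\in\SO(3)$.

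The letters $c,C$ denote positive constants that may change from line to line.
They depend only on the parameters $n,\mu,\sigma$ of Section \ref{sec:problem}, and on nothing at all when called absolute.
The \emph{past} means everything that has happened so far, including the true poses and the robot's random choices.

\subsection{Estimates and Samplers}\label{sec:samplers}

An \emph{estimate} is a value computed to a stated tolerance, which it misses with probability at most $p$ given the past.
We analyse all procedures in an \emph{ideal run}, in which any estimate that misses its tolerance is replaced by the true value.
The real and ideal runs coincide until the first miss.
They therefore differ with probability at most $p$ times the expected number of estimates in the ideal run.

A \emph{$\lambda$-sampler} for a real or complex number $x$ is a repeatable procedure whose output $X$ satisfies, at every call in the ideal run,
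\[
\Ex[X\mid\text{past}]=x,\qquad \Ex\big[|X-x|^2\mid\text{past}\big]\le\lambda^2 .
\]
Its \emph{cost} is a bound on its expected duration given the past.
The errors of distinct calls are orthogonal, so averaging $k$ calls gives a $\lambda/\sqrt{k}$-sampler.
By the inequalities of Chebyshev and Azuma, a coordinatewise median of such averages gives an estimate of $x$ with tolerance $\epsilon$ from
\begin{equation}\label{eq:median}
O\big((1+\lambda^2/\epsilon^2)\log(1/p)\big)
\end{equation}
calls. Here and below $p\le 1/2$.

A non-linear function of unbiased samples is usually biased.
The next lemma removes this bias with a randomly truncated Taylor series, as in \cite{blanchet,mcleish}.
A \emph{pass} means one call to each of the given samplers.

\begin{lemma}\label{lem:debias}
Suppose that each coordinate $x_i$ of $x\in\R^m$ has a $\lambda_i$-sampler with $\lambda_i\le\lambda$, and that a point $x^\circ\in\R^m$ with $\max_i|x_i^\circ-x_i|\le\lambda$ is known.
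Let $f$ be a known function, holomorphic and bounded by $B$ on the polydisc of radius $\rho$ about $x^\circ$.
If $\eta:=2m\lambda/\rho\le1/4$, then $f(x)$ has a $\lambda_f$-sampler that uses two passes on average, where
\[
\lambda_f=\Big(\sum_i|\partial_if(x)|^2\lambda_i^2\Big)^{1/2}+3B\eta^2 .
\]
\end{lemma}

\begin{proof}
Write $f(x^\circ+w)=f(x^\circ)+\sum_{q\ge1}A_q[w,\dots,w]$, where $A_q$ is a symmetric $q$-linear form.
By Cauchy's estimates, the absolute values of the $m^q$ entries of $A_q$ sum to at most $B(m/\rho)^q$.
Draw an independent integer $J\ge1$ with $\Prb(J\ge q)=2^{1-q}$, so that $\Ex J=2$.
Make $J$ passes, with results $X_1,\dots,X_J\in\R^m$, and return
\[
f(x^\circ)+\sum_{q=1}^J2^{q-1}T_q,\qquad T_q:=A_q[X_1-x^\circ,\dots,X_q-x^\circ].
\]
Given the past, each coordinate of $X_k-x^\circ$ has the corresponding coordinate of $x-x^\circ$ as its mean, and has second moment at most $2\lambda^2$.
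Conditioning successively shows that, given $J\ge q$, the term $T_q$ has mean $A_q[x-x^\circ,\dots,x-x^\circ]$ and root mean square at most $B\eta^q$.
Hence $2^{q-1}T_q1_{J\ge q}$ has the same mean, and root mean square at most $2^{(q-1)/2}B\eta^q$.
These bounds are summable, so the output has mean $f(x)$.

The terms with $q\ge2$ contribute at most $2.2B\eta^2$ to the root mean square error.
By orthogonality, $T_1$ contributes at most $(\sum_i|\partial_if(x^\circ)|^2\lambda_i^2)^{1/2}$.
Replacing $x^\circ$ by $x$ changes this by at most
\[
\lambda\sum_i|\partial_if(x)-\partial_if(x^\circ)|\le B\sum_{q\ge2}q(\eta/2)^q\le0.7B\eta^2 . \qedhere
\]
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{Landmarks and Motion}

A \emph{world} consists of static point-type landmarks $p_i=(z_i,h_i)$ with labels $i=0,1,2,\dots$, a set $\calN_i$ of labels visible near each landmark $i$, and a rule that supplies the robot's poses.
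The robot does not know the world.

The robot moves in \emph{visits} $t=0,1,2,\dots$, starting at $i_0=0$.
For $t\ge1$ it first names a visible landmark $i_t\in\calN_{i_{t-1}}$ to approach.
The world then fixes two poses $(R_t,x_t)$ and $(R_t',x_t')$, by any rule depending on $i_t$ and on the earlier visits.
Finally, the robot chooses an integer $m_t\ge1$ and takes $m_t$ images at each of the two poses in turn.
The visit lasts $m_t$ units of time, and its \emph{baseline} is $\beta_t:=|x_t'-x_t|$.
Thus the robot can home on a landmark and hold still, but it cannot command a displacement or return to an earlier pose.
The reference frame and the unit of length are fixed by $z_0=0$, $R_0=I_3$ and $\beta_0=1$.

\subsection{System Output}

The robot senses $n_b\in\{0,1,2\}$ bearing-type landmarks.
The first is the vertical $e_3$ (gravity), and the second is $e_1$ (a compass).
An image at a pose $(R,x)$ of visit $t$ measures $R^\top e$ for each of these directions $e$, together with the labelled bearings
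\[
y_j=R^\top\frac{p_j-x}{|p_j-x|},\qquad j\in\calN_{i_t}.
\]
Bearings are signed, as in \cite{vangoor21}.
Each move from a pose $(R,x)$ to the next pose $(\tilde R,\tilde x)$ gives one gyroscope measurement of $R^\top\tilde R$.
If the robot has a linear velocity sensor, the move also gives one measurement of $R^\top(\tilde x-x)$.
We set $n_v=1$ in this case and $n_v=0$ otherwise.

Independent $N(0,\sigma^2)$ noise is added to every entry of every measurement, where $\sigma>0$ is fixed and arbitrary.
The gyroscope is allowed in the lower bounds and is not used in the upper bounds.

\subsection{Regular Worlds}

A world is \emph{regular}, with parameters $n$ and $\mu\in(0,1)$, if the following hold.
\begin{itemize}
\item[(W1)] Every point of $\Cx$ is within $1/10$ of some $z_i$.
\item[(W2)] Each $\calN_i$ has at most $n$ elements and contains every $j$ with $|z_j-z_i|\le10$.
\item[(W3)] At every visit, the baseline and the ranges to all visible landmarks lie in $[\mu,1/\mu]$.
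The exact bearings $y_j,y_j'$ at the two poses satisfy $|Ry_j\times R'y_j'|\ge\mu$.
The matrix with rows $(y_j\otimes y_j')^\top$ has eighth largest singular value at least $\mu$.
\end{itemize}
Condition (W3) is a local excitation condition.
It says that the eight-point algorithm and triangulation are well-conditioned.
The robot knows $n$, $\mu$ and $\sigma$.

The \emph{reference world} $\calW_0$ has landmarks $((k+\im l)/20,\,-(k\bmod3))$ for integers $k,l$, and $\calN_i=\{j:|z_j-z_i|\le20\}$.
Its poses at landmark $i$ are $R=R'=I_3$, $x=(z_i,1)$ and $x'=(z_i+1,1)$.
A null vector of the matrix in (W3) is a $3\times3$ matrix $E$ for which $(p-x)^\top E(p-x')$ vanishes at all visible landmarks.
This quadratic then vanishes on three parallel planes, and hence identically, which forces $E$ to be skew-symmetric with $E(x'-x)=0$.
The rank is therefore eight.
No landmark lies on a baseline, and only three local configurations occur.
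Hence, for large $n$ and small $\mu$, the reference world satisfies (W1)--(W3) with $1/20$, $20$ and $2\mu$ in place of $1/10$, $10$ and $\mu$.
The lower bounds assume such a choice of $n$ and $\mu$.

\subsection{Drift}

A \emph{strategy} chooses $i_t$ and $m_t$ from the earlier measurements and its own random numbers.
At the end of each visit it reports a value $\hat\beta_t\hat R_t$ for $\beta_tR_t\in\SOT(3)$.
The \emph{drift} is
\[
\calD_t:=\max\big\{\angle(\hat R_t^\top R_t),\ |\log(\hat\beta_t/\beta_t)|\big\}.
\]
This is the error in attitude and scale relative to the first visit.
The robot \emph{reaches distance $L$} when it first completes a visit with $|z_{i_t}|\ge L$.

\section{Symmetry of the Drift Problem}\label{sec:symmetry}

\subsection{Local Invariants}

For one visit, let $Y$ be the vector of all exact bearings at the two poses, including those of bearing type.
Define the \emph{local scene} $\Xi$ to consist of the sensed directions $R^\top e$ and the vectors
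\[
q_j:=(\beta R)^{-1}(p_j-x),\quad j\in\calN_i,\qquad q':=(\beta R)^{-1}(x'-x).
\]

\begin{lemma}\label{lem:twoview}
There is a compact set containing every $Y$ that occurs in a regular world, and a real-analytic map $\Phi$ on a neighbourhood of this set, such that $\Phi(Y)=\Xi$.
\end{lemma}

\begin{proof}
Treat each of the finitely many sizes of $\calN_i$ separately.
The configurations $(\Xi,R^\top R')$ allowed by (W3) form a compact subset of an analytic manifold, and $Y$ is an analytic function of the configuration.
The rank condition determines the normalised essential matrix up to sign.
Of the four resulting relative poses, exactly one gives positive ranges, and the parallax condition then determines each $q_j$ \cite[Chapter 9]{hartley}.
Near an allowed configuration each of these steps is smooth.
The map from configurations to $Y$ is therefore injective on the compact set and is an immersion at each of its points, so it embeds a neighbourhood of that set.
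Let $\Phi$ be nearest-point projection onto the embedded analytic submanifold, followed by the inverse of the embedding and extraction of $\Xi$.
\end{proof}

Assume from now until the end of Section \ref{sec:observer} that $n_b+n_v\ge2$.
Then gravity is sensed, and the scaled rotations that preserve its direction act on horizontal vectors as $\Cx^*$.
The other sensor measures one factor of this group.
Define the homomorphism
\[
\chi(w):=\begin{cases}|w|,&\text{if } n_v=1,\\ w/|w|,&\text{if } n_v=0\text{ and }n_b=2.\end{cases}
\]
The \emph{local invariants} at landmark $i$ are the numbers
\[
\frac{z_j-z_k}{z_{j'}-z_{k'}}\quad\text{and}\quad\chi(z_{j'}-z_{k'}),\qquad j,k,j',k'\in\calN_i,\quad|z_{j'}-z_{k'}|\ge\tfrac1{10}.
\]
They do not depend on the poses, and so they can be measured again at any later visit.

\begin{lemma}\label{lem:local}
Let $0<\epsilon\le1$ and $m_*=\lceil C\epsilon^{-2}\log(1/p)\rceil$.
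A visit with at least $m_*$ images gives a joint estimate of $\Xi$ and of all local invariants with tolerance $\epsilon$.
For each fixed $\lambda>0$, every local invariant has a $\lambda$-sampler of cost $O(m_*)$.
\end{lemma}

\begin{proof}
The ratios are analytic functions of the $q_j$ and $R^\top e_3$.
In the compass case, $\chi(z_{j'}-z_{k'})$ is also an analytic function of $\Xi$.
In the velocity case it is such a function multiplied by $\beta=q'^\top V$, where $V=R^\top(x'-x)$.
By Lemma \ref{lem:twoview} and compactness, all these functions of $Y$ extend holomorphically, with a uniform bound, to polydiscs of a fixed radius.

The average $Y^\circ$ of the first $m_*$ images estimates $Y$ to within $c\epsilon$.
This gives the estimates of $\Xi$, of the ratios and, in the compass case, of $\chi$.
Averages of a fixed number of further images from the same visit are samplers for the coordinates of $Y$, with error as small a constant as required.
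Lemma \ref{lem:debias} then gives an unbiased sample of bounded variance for any of these functions of $Y$.
Note that its integer $J$ is drawn after the poses are fixed, and is independent of $Y^\circ$.

In the velocity case, $\chi(z_{j'}-z_{k'})=\sum_{r=1}^3f_r(Y)V_r$ with each $f_r$ of this kind.
Multiply a sample of $f_r(Y)$ by the measurement of $V_r$, whose noise is independent, and sum.
The result is again unbiased with bounded variance, whichever poses the world supplied.
Averaging a fixed number of visits gives the samplers.
\end{proof}

\noindent
The first assertion of Lemma \ref{lem:local} has one exception, visible in its proof.
In the velocity case a visit measures $V$ only once, so it does not estimate $\chi$ with tolerance $\epsilon$.
Below, single visits are used to estimate only $\Xi$ and the ratios.
Values of $\chi$ are always estimated from their samplers, by \eqref{eq:median}.

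\subsection{Strips of Triangles}

Let $N\ge1$ be an integer, and define
\[
\zeta_j:=\frac j2+\im\frac{\sqrt3}2\,1_{j\text{ odd}},\qquad 0\le j\le2N .
\]
Any three consecutive $\zeta_j$ form a unit equilateral triangle.
A \emph{strip} is a sequence $w_0=0,w_1,\dots,w_{2N}$ in $\Cx$ such that $|w_j/g_0-\zeta_j|\le1/20$ for all $j$, for some $g_0$ with $1/2\le|g_0|\le2$.
Its \emph{edges} are the pairs $(k,j)$ with $j-k\in\{1,2\}$, and its \emph{edge data} are the numbers $\chi(w_j-w_k)$.
A \emph{marked point} is a point $w_k+\tau(w_j-w_k)$, where $(k,j)$ is an edge and $\tau\in\Cx$ satisfies $|\tau|\le3$.

Part (c) of the next lemma drives the construction.
It says that the value of $\chi$ across a long strip behaves like an average of the edge data.

\begin{lemma}\label{lem:strip}
Let $w,w'$ be marked points of a strip, with coefficients $\tau,\tau'$ and with $|w'|\ge N/10$.
Let $x$ be the vector of the $O(N)$ real coordinates of the edge data and of $\tau,\tau'$.
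The following hold with absolute constants.
\begin{itemize}
\item[(a)] If the data of the edges among $w_0,\dots,w_j$ are known to within $\epsilon\le c/N$, then $w_j/w_1$ can be computed to within $CN^2\epsilon$.
\item[(b)] There are explicit functions $f_1,f_2$, holomorphic and bounded by $C$ on the polydisc of radius $c/N$ about $x$, with $f_1(x)=\chi(w'/N)$ and $f_2(x)=w/w'$.
\item[(c)] At $x$, all partial derivatives of $f_1$ are $O(1/N)$.
Those of $f_2$ are $O(1)$ for the edge data and $O(1/N)$ for $\tau,\tau'$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $E_j=w_{j+1}-w_j$ and $r_j=E_j/E_{j-1}$.
Since $\chi$ is a homomorphism, the data of one triangle give $\chi(r_j)$ and $\chi(1+r_j)$.
These determine $r=r_j$.
In the velocity case,
\[
\operatorname{Re}r=\tfrac12\big(|1+r|^2-1-|r|^2\big),\qquad
\operatorname{Im}r=(-1)^j\sqrt{|r|^2-(\operatorname{Re}r)^2}.
\]
In the compass case, first normalise the data to unit modulus, and then use
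\[
r=\chi(r)\,\frac{\operatorname{Im}\chi(1+r)}{\operatorname{Im}\big(\chi(r)/\chi(1+r)\big)} .
\]
The triangles are nearly equilateral, so these formulas are analytic with uniform bounds.
They also show that slightly perturbed real data, after this normalisation, are the exact data of a perturbed chain of triangles.

One has $E_j/E_0=r_1\cdots r_j$, and these products have modulus between $1/2$ and $2$.
A perturbation of the data by $\epsilon\le c/N$ changes each $r_j$ by a factor $1+O(\epsilon)$, each product by $O(N\epsilon)$, and each sum of products by $O(N^2\epsilon)$.
This proves (a).

The numbers $G=w/E_0$ and $G'=w'/E_0$ are sums of $O(N)$ such products with bounded coefficients, and $|G'|\ge cN$.
Set $f_1=\chi(E_0)\chi(G'/N)$ and $f_2=G/G'$.
The preceding bounds apply equally to the holomorphic extensions of $r_j$ and of $\bar r_j$.
On a polydisc of radius $c/N$ with $c$ small, the extensions of $G$, $G'$ and $\bar G'$ therefore move by at most $|G'|/10$.
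This proves (b).

For (c), change one real coordinate of the datum of an edge at $w_j$ by $t$.
At most two triangles are affected.
The perturbed chain can therefore be normalised so that $E_k$ is unchanged for $k\le j-3$, is multiplied by $1+O(t)$ for $|k-j|\le2$, and is multiplied by a common factor $g(t)=1+O(t)$ for $k\ge j+3$.
The data of these last edges are unchanged, so $\chi(g(t))=1$.
If there are no such edges, take $g=1$.

It follows that the derivative of $w'$ at $t=0$ is either $O(1)$ or $\dot g(0)(w'-w_j)+O(1)$, according to the side of $w_j$ on which its edge lies.
All vertices and marked points lie within $O(1)$ of the line $g_0\R$.
Hence $(w'-w_j)/w'=\gamma+O(1/N)$ for a bounded \emph{real} number $\gamma$.
Taking $\gamma=0$ in the first case,
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\log w'=\gamma\,\dot g(0)+O(1/N).
\]
The first term lies in the Lie algebra of $\ker\chi$, which is $\im\R$ or $\R$, and so it does not affect $\chi(w')$.
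The derivative of $f_1$ is thus $O(1/N)$.
The derivatives of $w$ and $w'$ are $O(N)$, so that of $f_2$ is $O(1)$.
Finally, the derivatives of $w,w'$ with respect to $\tau,\tau'$ are $O(1)$, which gives the remaining bounds.
\end{proof}

\section{Observer Design}\label{sec:observer}

\subsection{Units and Beams}

The observer stores its heading and scale relative to nearby landmarks.
It \emph{holds the unit} $\omega\in\Cx^*$ at landmark $u$ if it has stored a label $j\in\calN_u$ with $|z_j-z_u|\ge1/10$, and a number $\alpha$ with $\omega=\alpha(z_j-z_u)$.
It does not know $\omega$ itself.
If $1/2\le|\omega|\le2$, then by Lemma \ref{lem:local} a visit to $u$ estimates $(z_k-z_u)/\omega$ to within $C\epsilon$ for every $k\in\calN_u$.
The aim is to carry a unit over a long distance while changing it very little.

Suppose that the robot is at landmark $a$ and holds the unit $\omega$ there.
Let $d\in\Cx$ and $\theta>0$ satisfy
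\begin{equation}\label{eq:admissible}
\ell:=|d|\ge10^4,\qquad\theta\le10^{-3},\qquad\big|\log|\omega|\big|+\theta\le\tfrac12 .
\end{equation}
Write $Z(u):=(z_u-z_a)/\omega$.
For a set $\Gamma$ of labels, define the open set
\[
U(\Gamma):=\{z\in\Cx:\text{ every $i$ with }|z_i-z|\le1/10\text{ belongs to }\Gamma\}.
\]
By (W1), two sets $\Gamma,\Gamma'$ share a label whenever $U(\Gamma)$ and $U(\Gamma')$ intersect.

A \emph{beam} from $a$, with unit $\omega$, vector $d$ and tolerance $\theta$, is a known finite set of labels $\Gamma\ni a$ with a known \emph{end} $b\in\Gamma$, and with the following properties.
\begin{itemize}
\item[(B1)] Every point of $Z(\Gamma)$ is within $\ell/1000$ of the segment $[0,d]$, and $|Z(b)-d|\le\ell/1000$.
One connected component of $U(\Gamma)$ contains the disc of radius $1$ about $z_a$, and meets the disc of radius $1$ about $z_u$ for every $u\in\Gamma$.
\item[(B2)] For each $u\in\Gamma$, the robot knows $Z(u)$ to within $\theta\ell$, holds a unit $\omega_u$ at $u$ with $|\log(\omega_u/\omega)|\le\theta$, and knows a route from $a$ to $u$ and back.
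While building or using the beam, it visits only landmarks where it already holds such a unit.
\item[(B3)] For any $u,v\in\Gamma$ with $|Z(v)|\ge\ell/4$, the robot can prepare
\[
\text{an $\ell^{-1/5}$-sampler for }\chi\Big(\frac{z_v-z_a}{\ell}\Big),\qquad
\text{an $\ell^{-7/40}$-sampler for }\frac{z_u-z_a}{z_v-z_a}.
\]
Preparation is done once, and each later call starts and ends at $a$.
\end{itemize}

\begin{lemma}\label{lem:beam}
Under \eqref{eq:admissible}, in the ideal run, the robot can build a beam and travel to its end in expected time at most
\[
\ell\,(\log\ell)^C\,\theta^{-4}\log^2(1/p).
\]
\end{lemma}

\begin{proof}
The construction is recursive, with a large absolute threshold $\ell_*$.
A beam of length $\ell>\ell_*$ is made from beams of length at most $\ell^{59/60}$ and tolerance $\theta/100$.
The depth of the recursion is therefore at most some $K=O(\log\log\ell)$.
With $\theta$ and $K$ taken from the outermost beam, fix $\epsilon=c\theta100^{-K}$.
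Every visit takes at least the $m_*$ images of Lemma \ref{lem:local}.

\medskip\noindent\textit{Short beams.}
Let $\ell\le\ell_*$, and use dead reckoning from $u_0=a$.
At $u_k$, add to $\Gamma$ every visible landmark $u$ whose estimated coordinate $Z$ is within $2$ of that of $u_k$.
For each such $u$, choose a visible $j$ at estimated distance between $1/2$ and $3/2$ from $u$.
Such a $j$ exists and lies in $\calN_u$, by (W1) and (W2).
Hold at $u$ the unit obtained by dividing $z_j-z_u$ by the estimate of $Z(j)-Z(u)$.
Then move to the landmark $u_{k+1}$ whose estimated coordinate is nearest to $(k+1)d/\ell$.
Stop at $b=u_{\lfloor\ell\rfloor}$, after adding its neighbours to $\Gamma$ in the same way.

The number of steps is bounded, so all errors are $O(\epsilon)$.
They are below $\theta$ if the constant in $\epsilon$ is small, and (B2) follows.
Since $e^{-1/2}\le|\omega|\le e^{1/2}$, condition (W1) gives $|Z(u_k)-kd/\ell|\le1/5$.
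The set $U(\Gamma)$ contains the open discs of radius $1.99|\omega|-0.1>1$ about the points $z_{u_k}$.
Consecutive discs overlap, and every member of $\Gamma$ is within $2.01|\omega|$ of a centre.
This proves (B1).

For $u\in\Gamma$, the ratio $(z_u-z_a)/(z_{u_1}-z_a)$ is a polynomial in the ratios of consecutive steps and one further local ratio.
Both quantities in (B3) are thus analytic functions of boundedly many local invariants, including $\chi(z_{u_1}-z_a)$.
These range over a compact set on which no denominator vanishes.
Take the samplers of Lemma \ref{lem:local} with a sufficiently small fixed $\lambda$, and obtain $x^\circ$ from \eqref{eq:median}.
Lemma \ref{lem:debias} gives samplers with error at most $\ell_*^{-1/5}$, which proves (B3).
Each call costs $O(m_*)$, and building or preparation costs $O(m_*^2)$.

\medskip\noindent\textit{Construction of long beams.}
Let $\ell>\ell_*$, and put
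\[
N=\lceil\ell^{1/30}\rceil,\qquad s=\ell/N,\qquad\theta'=\theta/100,\qquad\zeta_j^*=\zeta_jd/N .
\]
All constants in the error bounds of this step are absolute, so $\ell_*$ can be chosen to absorb them.
All sub-beams have tolerance $\theta'$ and length in $[s,3s]$.

Build a sub-beam from $a_0=a$ with unit $\omega$ and vector $\zeta_1^*$.
Let $a_1$ be its end, and let $\hat W_1$ be its estimate of $Z(a_1)$.
Define coordinates adapted to this first edge by
\[
\omega_*:=\frac{z_{a_1}-z_a}{\hat W_1},\qquad W(u):=\frac{z_u-z_a}{\omega_*}.
\]
Then $|\log(\omega_*/\omega)|\le2\theta'$ and $W(a_1)=\hat W_1$.
We construct vertices $a_j$, known numbers $\hat W_j$ and units $\omega_j$ held at $a_j$, for $0\le j\le2N$, such that
\begin{equation}\label{eq:invariant}
|W(a_j)-\zeta_j^*|\le s/20,\qquad|\hat W_j-W(a_j)|\le\theta's,\qquad|\log(\omega_j/\omega_*)|\le8\theta'.
\end{equation}
Take $\hat W_0=0$ and $\omega_0=\omega$.
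For $j=1$ the first two bounds hold, and $\omega_1$ is given by \eqref{eq:reset} below.

Suppose that \eqref{eq:invariant} holds up to some $j\ge1$.
For $k=j-1$ and $k=j$, build a sub-beam from $a_k$ with unit $\omega_k$ and vector $2(\zeta^*_{j+1}-\hat W_k)$.
Condition \eqref{eq:admissible} is inherited because $11\theta'\le\theta$.
By (B1), the set $U$ of this sub-beam contains a path from $z_{a_k}$ to within distance $1$ of its end.
By (W1), every point of the path is within $1/10$ of a member.
In the coordinate $W$, it follows from (B1) and \eqref{eq:invariant} that the sub-beam and the path stay within $s/100$ of the segment
\[
[\hat W_k,\ 2\zeta^*_{j+1}-\hat W_k],
\]
and that the endpoints of the path are within $s/100$ of those of the segment.

The two segments have length at least $1.8s$, share the midpoint $\zeta^*_{j+1}$, and meet at an angle between $50^\circ$ and $70^\circ$.
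Their $s/100$-neighbourhoods intersect in a parallelogram, and the two paths join its two pairs of opposite sides.
The paths therefore cross, and so the two sub-beams share a label.
Let $a_{j+1}$ be any shared label.
It lies in the parallelogram, which gives the first bound in \eqref{eq:invariant}.

The points $w_k=(z_{a_k}-z_a)/s$ constructed so far are the initial part of a strip with $g_0=\omega_*d/\ell$.
Each edge has its own sub-beam, and spans more than a quarter of its length.
By (B3) and a known rescaling, each edge datum has a $3s^{-1/5}$-sampler.
Estimate the two new edge data with tolerance $\theta's^{-1/5}$, which takes $O(m_*)$ calls by \eqref{eq:median}.
Since $W(a_{j+1})=\hat W_1w_{j+1}/w_1$, Lemma \ref{lem:strip}(a) gives $\hat W_{j+1}$ with error at most $CsN^2\theta's^{-1/5}\le\theta's$.
This is the second bound.

The sub-beam from $a_j$ supplies a unit $\omega'$ at $a_{j+1}$, and an estimate $\hat Z$ of $E/\omega_j$, where $E=z_{a_{j+1}}-z_{a_j}$.
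Correct this unit by setting
\begin{equation}\label{eq:reset}
\omega_{j+1}:=\frac{\omega'\hat Z}{\hat W_{j+1}-\hat W_j},\qquad\text{so that}\qquad
\frac{\omega_{j+1}}{\omega_*}=\frac{\omega'}{\omega_j}\cdot\frac{\hat Z}{E/\omega_j}\cdot\frac{E/\omega_*}{\hat W_{j+1}-\hat W_j}.
\end{equation}
The logarithms of the three factors have modulus at most $\theta'$, $4\theta'$ and $3\theta'$.
This gives the third bound.
The error of $\omega_j$ cancels in \eqref{eq:reset}, so the errors of the units do not accumulate along the strip.

\medskip\noindent\textit{Properties (B1) and (B2).}
Let $\Gamma$ be the union of the $4N-1$ sub-beams, and let $b=a_{2N}$.
Then $W(\Gamma)$ is within $4s$ of $[0,d]$, $|W(b)-d|\le s/20$, and $|Z-W|\le4\theta'\ell$ on $\Gamma$.
This gives the distance bounds in (B1).
For $k\ge1$, the distinguished component of a sub-beam from $a_k$ contains the disc of radius $1$ about $z_{a_k}$.
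That disc meets the distinguished component of an earlier sub-beam.
All these components therefore lie in one component of $U(\Gamma)$, and (B1) follows.

For a member $u$ of a sub-beam from $a_k$, keep the unit supplied by that sub-beam.
It satisfies $|\log(\omega_u/\omega)|\le11\theta'$.
Adding $\hat W_k$ to the position estimate from the sub-beam gives $Z(u)$ to within $C\theta's+4\theta'\ell\le\theta\ell$.
Routes are obtained by concatenation through the vertices.
This proves (B2).

\medskip\noindent\textit{Property (B3).}
Given $u$ and $v$, choose a sub-beam containing each.
Then $w=(z_u-z_a)/s$ and $w'=(z_v-z_a)/s$ are marked points of the strip, and $|w'|\ge N/10$.
Their coefficients $\tau,\tau'$ are ratios of the kind in (B3) for these sub-beams.
Prepare $s^{-7/40}$-samplers for them, and estimate them with tolerance $s^{-7/40}$.
Together with the earlier estimates of the edge data, this gives a point $x^\circ$.

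Apply Lemma \ref{lem:debias} to the functions of Lemma \ref{lem:strip}, with $m=O(N)$, $\rho=c/N$ and $\lambda=s^{-7/40}$.
Here $\eta=O(N^2s^{-7/40})$, which is less than $1/4$ for large $\ell_*$.
Since $N\asymp\ell^{40/1200}$ and $s\asymp\ell^{1160/1200}$, the resulting errors satisfy
\begin{align*}
\lambda_{f_1}&\le C\big(N^{-1/2}s^{-1/5}+N^{-1}s^{-7/40}+N^4s^{-7/20}\big)
\le C\big(\ell^{-\frac{252}{1200}}+\ell^{-\frac{243}{1200}}+\ell^{-\frac{246}{1200}}\big),\\
\lambda_{f_2}&\le C\big(N^{1/2}s^{-1/5}+N^{-1}s^{-7/40}+N^4s^{-7/20}\big)
\le C\ell^{-\frac{212}{1200}} .
\end{align*}
As $1/5=240/1200$ and $7/40=210/1200$, property (B3) holds for large $\ell_*$.

\medskip\noindent\textit{Cost.}
Consider beams of recursion depth at most $k$.
Let $S_k$ bound the cost per unit length of one route or one sampler call.
Let $B_k$ bound the cost per unit length of building the beam or of preparing one sampler.

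A pass walks along the strip, calls each sub-sampler at its starting vertex a bounded number of times, and returns.
A call uses two passes on average, so $S_{k+1}\le CS_k$.
Building uses, for each edge, one sub-beam construction, one preparation, and $O(m_*)$ calls and routes in sub-beams.
Preparing a sampler uses two preparations in sub-beams, $O(m_*)$ calls, and $O(1)$ routes along the strip.
Hence $B_{k+1}\le C(B_k+m_*S_k)$.
Since $S_0\le Cm_*$ and $B_0\le Cm_*^2$, we obtain $B_K+S_K\le C^{K+1}m_*^2$.
Substituting $K=O(\log\log\ell)$ and the value of $m_*$ proves the lemma.
\end{proof}

\subsection{Bounded Drift for All Time}

\begin{theorem}\label{th:main}
Consider the system of Section \ref{sec:problem}, with any parameters $n,\mu$ and any noise level $\sigma>0$.
Suppose that the robot senses gravity, and also its linear velocity or a compass direction.
For every $0<\delta\le10^{-3}$ there is a strategy such that, in every regular world, the following hold together with probability at least $1-\delta$:
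\begin{itemize}
\item[(i)] $\calD_t\le\delta$ at every visit $t\ge0$;
\item[(ii)] for every $L\ge3$, the robot reaches distance $L$ by time $C\delta^{-6}L(\log L)^C$.
\end{itemize}
\end{theorem}

\begin{proof}
At the first visit $\beta_0R_0=I_3$, so the local scene gives the vectors $z_j-z_0$ directly.
With $C\delta^{-2}\log(1/\delta)$ images, the robot obtains a unit with $|\log\omega|\le\delta/8$, except with probability $\delta/4$.

In stage $k=1,2,\dots$ it builds a beam with
\[
d_k=10^4\,2^k,\qquad\theta_k=\frac{\delta}{8k^2},\qquad p=p_k:=c\,\delta^64^{-k}.
\]
It then travels to the end of the beam, and uses the unit held there for the next stage.
In the ideal run, (B2) shows that at every later visit it holds a unit $\omega_u$ with
\[
|\log\omega_u|\le\delta/8+\sum_k\theta_k\le\delta/2 .
\]
In particular, \eqref{eq:admissible} holds at every stage.

At such a visit, the local scene determines $R_t^\top e_3$ and $(\beta_tR_t)^{-1}(\omega_u,0)$.
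The robot solves for $\beta_t$ and $R_t$ as if $\omega_u=1$.
With an exact local scene, the attitude error would be $|\arg\omega_u|$ and the logarithmic scale error would be $|\log|\omega_u||$.
The local estimate adds $O(\epsilon)\le\delta/2$.
This proves (i) in the ideal run.

By Lemma \ref{lem:beam}, stage $k$ has expected duration at most
\[
\bar T_k=C\,2^kk^C\delta^{-4}\log^2(1/p_k).
\]
There is one estimate for each visit, and one for each use of \eqref{eq:median}.
The latter occupy disjoint sets of visits, so the number of estimates is at most twice the duration.
The probability of a miss in some stage is therefore at most $2\sum_kp_k\bar T_k$, which is below $\delta/4$ for small $c$.

By Markov's inequality, every stage $k$ of the ideal run lasts at most $8k^2\bar T_k/\delta$, except with total probability $\delta/4$.
By (B1), stage $k$ increases $\operatorname{Re}z$ by at least $d_k/2$.
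Summing the durations over $k\le\lceil\log_2L\rceil$ proves (ii).
\end{proof}

\section{Optimality}\label{sec:optimality}

Let $T_\delta(L)$ be the least $T$ for which some strategy achieves the following in every regular world, with probability at least $9/10$: it reaches distance $L$ by time $T$, and $\calD_t\le\delta$ at every visit up to and including that one.

\begin{theorem}\label{th:optimal}
Let $n$ and $\mu$ accommodate the reference world as in Section \ref{sec:problem}.
There are $\delta_0,L_0>0$, depending only on $n,\mu,\sigma$, such that for $0<\delta\le\delta_0$ and $L\ge L_0$,
\begin{align*}
c\,\delta^{-2}L^2&\le T_\delta(L)\le C\delta^{-2}L^2&&\text{if }n_b+n_v\le1,\\
c\,L\log L&\le T_\delta(L)\le C\delta^{-6}L(\log L)^C&&\text{if }n_b+n_v\ge2.
\end{align*}
Both lower bounds hold even if only the attitude must be reported.
\end{theorem}

\begin{proof}
The last upper bound follows from Theorem \ref{th:main}.
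The lower bounds use standard testing arguments \cite{tsybakov}.

\medskip\noindent\textit{The quadratic lower bound.}
We deform the reference world in a way that the available sensors can barely detect.
Put $\kappa=20\delta/L$.
If $n_v=0$ and $n_b\le1$, use the two maps
\[
F(z,h)=\big(z+\tfrac12\kappa\alpha z^2,\ |1+\kappa\alpha z|\,h\big),\qquad\alpha\in\{1,\im\}.
\]
These are horizontally conformal, the classical weak deformations of a network of measured angles (compare \cite{meissl}).
Let $S(z)$ be $|1+\kappa\alpha z|$ times the rotation by $\arg(1+\kappa\alpha z)$ about $e_3$.

If $n_v=1$ and $n_b=0$, write $z=\xi_1+\im\xi_2$ and bend the world around a cylinder:
\[
F(\xi_1,\xi_2,h)=\big((\kappa^{-1}+h)\sin\kappa\xi_1,\ \xi_2,\ (\kappa^{-1}+h)\cos\kappa\xi_1-\kappa^{-1}\big).
\]
Here $S(z)$ is the rotation by $\kappa\xi_1$ about $e_2$.
The second map is obtained by exchanging the horizontal axes.

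In all cases, for $|z|\le2L$ and $|h|\le2$, differentiation gives
\begin{equation}\label{eq:deform}
\|\mathrm DF-S\|+\|\mathrm DS\|\le C\kappa,\qquad\|\mathrm DF-I_3\|\le C\delta,\qquad|F-\mathrm{id}|\le C\delta L .
\end{equation}
Replace $F$ by $\mathrm{id}+\varphi(|z|/L)(F-\mathrm{id})$, where $\varphi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
Then $\|\mathrm DF-I_3\|\le C\delta$ on the whole slab $|h|\le2$.

Define worlds $\calW_1,\calW_2$ by applying the two maps to the landmarks and camera centres of $\calW_0$, keeping all labels and visibility sets.
At a camera centre with reference position $|z|\le L$, take the attitude to be the rotation part of $S(z)$, and elsewhere take $I_3$.
Leave the two poses of the first visit undeformed, which alters them by only $O(\kappa)$.
All difference vectors change by a relative amount $O(\delta)$.
Also, the horizontal part of $z\mapsto F(z,0)$ is onto, being the identity plus a contraction.
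The margins in the reference world thus make $\calW_1$ and $\calW_2$ regular when $\delta\le\delta_0$.

Let $t_*$ be the first visit to a landmark whose reference position satisfies $|z|\ge L/2$.
In each of the three worlds, this happens no later than reaching distance $L$.
Up to that visit, \eqref{eq:deform} gives
\[
F(p)-F(x)=S(z)(p-x)+O(\kappa)
\]
for each camera centre $x=(z,1)$ and each visible landmark or next camera centre $p$.
Hence the mean of every available measurement differs from its mean in $\calW_0$ by $O(\kappa)$.
For gravity this uses that $S$ preserves the vertical direction, and for linear velocity it uses that $S$ is a rotation.

Consider a strategy that succeeds in time $T$.
Stop its record at the end of visit $t_*$, or before any visit that would end after time $T$.
By the chain rule, the relative entropy between the laws of this record in $\calW_0$ and in $\calW_k$ is at most $CT\kappa^2$.
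If $T\le c\kappa^{-2}$, Pinsker's inequality makes both total variation distances at most $1/10$.

Let $A_k$ be the event that visit $t_*$ ends by time $T$, and that its reported attitude is within $\delta$ of the attitude in $\calW_k$.
This event depends only on the stopped record, and has probability at least $9/10$ in $\calW_k$.
Hence $A_0\cap A_1\cap A_2$ has probability at least $1/2$ in $\calW_0$.
However, at visit $t_*$ one of $\kappa|\operatorname{Re}z|$ and $\kappa|\operatorname{Im}z|$ is at least $7\delta$.
The attitude in $\calW_1$ or $\calW_2$ then differs from that in $\calW_0$ by more than $2\delta$, so the intersection is empty.
Therefore $T\ge c\kappa^{-2}$.

\medskip\noindent\textit{The quadratic upper bound.}
Only the camera is used.
Each visit takes two batches of $m=\lceil C\delta^{-2}L\rceil$ images.
Extend any required smooth function of $Y$ to have compact support, and evaluate it at a batch average.
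By Taylor's theorem, its bias and mean square error are both $O(1/m)$.

From the first batch and its current report, the robot selects $j,j'\in\calN_{i_t}$ with $z_j-z_{i_t}$ within $1/2$ of $2$, and $z_{j'}-z_{i_t}$ within $1/2$ of $2\im$.
It sets $i_{t+1}=j$.
Let $H_t\in\SOT(3)$ be $|p_j-p_{i_t}|$ times the right-handed Gram--Schmidt frame of $p_j-p_{i_t}$ and $p_{j'}-p_{i_t}$, and let $H_{-1}=I_3$.
These matrices and their inverses are bounded.
The three landmarks defining $H_t$ are visible at visits $t$ and $t+1$.
By Lemma \ref{lem:twoview}, both $G_t=H_{t-1}^{-1}H_t$ and $H_{t-1}^{-1}\beta_tR_t$ are smooth functions of the exact bearings at visit $t$.

Estimate $G_t$ from the second batch, and put $\hat H_t=\hat H_{t-1}\hat G_t$ with $\hat H_{-1}=I_3$.
For the report, multiply $\hat H_{t-1}$ by the first-batch value of $H_{t-1}^{-1}\beta_tR_t$ and project onto $\SOT(3)$.
The error $M_t=\hat H_tH_t^{-1}$ satisfies
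\[
M_t-M_{t-1}=M_{t-1}H_{t-1}(\hat G_t-G_t)H_t^{-1}.
\]
Stop when $\|M_t-I_3\|$ or a first-batch error exceeds $c\delta$.
Until then the reports have drift at most $\delta$, the selections succeed, and the increments have conditional mean and second moment $O(1/m)$.
By the inequalities of Doob and Chebyshev, the probability of stopping within $L$ visits is $O(L/(m\delta^2))\le1/10$.
Each step increases $\operatorname{Re}z$ by at least $3/2$, so time $2mL$ suffices.

\medskip\noindent\textit{The logarithmic lower bound.}
In the reference world, reaching distance $L$ takes more than $M=\lfloor L/20\rfloor$ visits.
Let $I$ be the set of odd $t<M-1$.
For $t\in I$, modify $\calW_0$ by rotating both attitudes of visit $t$ through $3\delta$.
The result is regular.
Let $\Lambda_t$ be the likelihood ratio of its first $M$ visits with respect to $\calW_0$.
This involves only measurements from visits $t$ and $t+1$.
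In $\calW_0$, given the past and $m_t$, it has mean $1$ and second moment at most $e^{Cm_t}$.

For a strategy that succeeds in time $T$, let $A$ be the event that the first $M$ visits end by time $T$, with all reported attitudes within $\delta$ of $I_3$.
It has probability at least $9/10$ in $\calW_0$, and at most $1/10$ in each modified world.
Put $\bar m=2T/|I|$.
On $A$, at least half of the $t\in I$ have $m_t\le\bar m$.
The variables $1_{m_t\le\bar m}(\Lambda_t-1)$ are orthogonal in $\calW_0$.
Taking expectations in that world,
\[
\frac1{10}\ \ge\ \Ex\Big[1_A\,\frac1{|I|}\sum_{t\in I}1_{m_t\le\bar m}\Lambda_t\Big]\ \ge\ \frac9{20}-\Big(\frac{e^{C\bar m}}{|I|}\Big)^{1/2}.
\]
Hence $\bar m\ge c\log L$, and $T\ge cL\log L$.
\end{proof}

\section{Conclusion}

This paper has shown that, in a regular layer of recognisable landmarks with unbiased Gaussian noise, attitude and scale drift can be kept small for all time at a polylogarithmic cost in speed.
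Gravity together with either a velocity input or a compass is sufficient.
With at most one of gravity and linear velocity, no pattern of loop closures improves on the worst-case order of dead reckoning with averaging.

The results concern attitude and scale, and do not assert that the position error is bounded.
The construction relies on exact data association and on the absence of sensor bias.
The logarithm in the lower bound comes from requiring accuracy at every visit, and the optimal power of the logarithm remains open.
So does the corresponding problem for a robot moving through a volume of landmarks, where two paths need not cross.

\end{document}
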